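# A Short Proof of the Impossibility Theorem for Beliefs in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nachbar showed that, in many discounted repeated games, a learnable and sufficiently diverse set of strategies cannot contain arbitrarily good responses to the players' beliefs. This paper derives both parts of his theorem by averaging a single one-period inequality along a single path of play. The inequality also identifies exactly the stage games and discount factors for which the impossibility holds.

KEYWORDS: Bayesian learning, repeated games, dynamic programming.

## 1 Introduction.

### 1.1 A statement of the result.

Two players repeat a finite game forever, observe all past actions, and discount by $\delta$. Each holds a belief about the other's strategy. Nachbar (2003, Theorem 1) considers three properties of a set of strategies. The set is *learnable* if the players come to forecast the play that its members generate. It satisfies *CS* if it contains certain pure and relabeled versions of its members. It is *consistent* if it contains arbitrarily good responses to both beliefs. He proves that these properties are incompatible in two cases: when no action is weakly dominant (NWD) and $\delta$ is small, and when pure maxmin payoffs lie below minmax payoffs (MM) and $\delta$ is arbitrary.

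For illustration, take matching pennies. Suppose that player 1 follows a pure strategy, that player 2 always plays the reply that defeats it, and that player 1 learns to forecast this. She then expects to lose today, although she could win by switching. Her choice can still be optimal, because switching might change the future. But losing must then be compensated: the value she attaches to the game must be higher tomorrow than it is today, by at least a fixed amount. Since that value is bounded, this cannot go on.

The proof below is this observation, stated for a general game. Let $u_1^*(b)$ be player 1's best stage payoff against action $b$, let $m_1$ be her minmax payoff, and put

$$
g_1(\delta)=\min_{a}\max_{b}\,\bigl[(1-\delta)u_1^*(b)+\delta m_1-u_1(a,b)\bigr]. \tag{1}
$$

Theorem 2 says that a learnable set satisfying CS contains a uniform $\varepsilon$ best response for player 1 only if $\varepsilon\ge\xi g_1(\delta)$, where $\xi>0$ is the constant in CS. In each of Nachbar's two cases, $g_1(\delta)>0$ by inspection.

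Sections 2–4 give the definitions. Section 5 contains the entire proof of the impossibility theorem, and Section 6 concludes. The appendix is needed only for a converse.

### 1.2 An application to games that violate MM.

Nachbar (2003, Section 5) leaves open whether MM is necessary, and whether the three properties can coexist in a game that satisfies NWD but not MM. Formula (1) answers both questions. The properties can coexist if and only if $g_1(\delta)=g_2(\delta)=0$ (Theorems 2 and 3). Section 5.3 gives a stag hunt, violating MM, in which they are incompatible for every $\delta$. It also gives a game of chicken in which they are compatible exactly when $\delta\ge 1/3$.

### 1.3 Other relevant literature.

The theorem extends Nachbar (1997) and concerns the learning model of Kalai and Lehrer (1993). The journal version is Nachbar (2005); my definitions and comparisons refer to the 2003 text. Noguchi (2015), Norman (2022), and Wyeth, Hutter, Leike, and Taylor (2025) study the theorem's scope and ways around its hypotheses. I am not aware of a shorter proof than Nachbar's in this literature.

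I take from Nachbar the choice of path: replace the candidate strategy by a pure version, and match that version against a relabeled copy, its "evil twin." He relates this diagonal construction to Dawid (1985). The use of the minmax payoff as a floor on continuation values is also his.

The simplification lies in the analysis of that path. Nachbar's proof has three substantial components:

1. a one-period estimate for one kind of twin, under NWD (his Lemma 3, part 1);
2. an estimate over long blocks of accurate forecasts for another kind of twin, under MM (his Lemma 3, part 2);
3. a backward induction and a limit argument showing that the pure version inherits approximate optimality (his Lemma 5).

Here one inequality replaces all three. There is one twin, forecasts are needed only one period ahead, and the pure version is never shown to be approximately optimal.

The tools are standard. Value functions come from discounted dynamic programming (Blackwell (1965)), and summing one-period losses so that values telescope is familiar in reinforcement learning (for example, Kakade and Langford (2002)). The converse uses the usual incentive constraint for a minmax threat (compare Abreu (1988)). The threat is placed in a player's belief, much as in the dogmatic priors of Leike and Hutter (2015).

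## 2 Repeated Games.

Definitions stated for player 1 apply to player 2 with the roles exchanged.

### 2.1 The stage game.

Player $i$ has a finite action set $A_i$ and a payoff function $u_i:A_1\times A_2\to\mathbb R$, extended to mixed actions by expectation. I write $a$ for actions of player 1 and $b$ for actions of player 2. Set

$$
u_1^*(b)=\max_a u_1(a,b),\qquad
m_1=\min_{\alpha\in\Delta(A_2)}\max_a u_1(a,\alpha),\qquad
M_1=\max_a\min_b u_1(a,b).
$$

Then $M_1\le m_1\le u_1^*(b)$ for every $b$.

### 2.2 Histories and strategies.

A *history* $h$ is a finite, possibly empty, sequence of action pairs, and $h\cdot(a,b)$ is its extension by $(a,b)$. A *path* is an infinite sequence of action pairs, and $h_n$ denotes its first $n$ entries.

A (behavior) *strategy* $\sigma_i$ assigns a mixed action $\sigma_i(\cdot\mid h)$ to every history. A *pure* strategy $s_i$ assigns an action $s_i(h)$. A history is *reachable* under a pair of strategies if the pair gives it positive probability.

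## 3 Beliefs, Optimization, and Learning.

### 3.1 Beliefs.

Player 1's *belief* is a probability measure on player 2's strategies. As in Nachbar (2003), it enters the definitions through a *reduced form*. This is a strategy $p$ for player 2 that yields the same distribution of paths as the belief, whatever player 1 does. Thus $p(b\mid h)$ is player 1's forecast that $b$ will be played after $h$.

Fix a reduced form. The choice does not matter, since two reduced forms differ only at histories that player 1 regards as impossible however she plays.

### 3.2 Optimization.

Fix $\delta\in[0,1)$. Let $V(\sigma_1\mid h)$ be player 1's expected sum of payoffs after $h$, discounted to the period following $h$, when play continues according to $(\sigma_1,p)$. Let

$$
v(h)=\sup_{\sigma_1}V(\sigma_1\mid h).
$$

**Definition 1.** A strategy $\sigma_1$ is a *uniform $\varepsilon$ best response* if $V(\sigma_1\mid h)\ge v(h)-\varepsilon$ at every $h$ reachable under $(\sigma_1,p)$.

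### 3.3 Learning to predict the path of play.

A set $D$ of nonnegative integers has *density 1* if $|D\cap\{0,\dots,N-1\}|/N\to1$.

**Definition 2.** Player 1 *weakly learns to predict* the play of $(\sigma_1,\sigma_2)$ if both of the following hold.

- **(L1)** Every history reachable under $(\sigma_1,\sigma_2)$ is reachable under $(\sigma_1,p)$.
- **(L2)** For each $\eta>0$ and almost every path under $(\sigma_1,\sigma_2)$, the inequality $\max_b|p(b\mid h_n)-\sigma_2(b\mid h_n)|<\eta$ holds on a set of $n$ of density 1.

## 4 Consistency, Learnability, and CS.

Let $\hat\Sigma=\hat\Sigma_1\times\hat\Sigma_2$, where $\hat\Sigma_i$ is a set of strategies for player $i$.

**Definition 3.** $\hat\Sigma$ is *learnable* if both players weakly learn to predict the play of every pair in $\hat\Sigma$.

**Definition 4.** $\hat\Sigma$ is *consistent* if, for every $\varepsilon>0$, each $\hat\Sigma_i$ contains a uniform $\varepsilon$ best response.

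**Definition 5.** $\hat\Sigma$ satisfies *CS*, with constant $\xi\in(0,1)$, if the following conditions and their counterparts for player 2 hold.

- **(CS1)** For each $\sigma_1\in\hat\Sigma_1$, some pure $s_1\in\hat\Sigma_1$ has $\sigma_1(s_1(h)\mid h)>\xi$ at all $h$.
- **(CS2)** For each pure $s_1\in\hat\Sigma_1$ and each map $\gamma:A_1\to A_2$, some pure $s_2\in\hat\Sigma_2$ has $s_2(h_n)=\gamma(s_1(h_n))$ on a set of $n$ of density 1, along the path generated by $(s_1,s_2)$.

*Remark 1.* As printed, Nachbar's second condition ranges over all pure $s_1$, although his examples and his clause for player 2 indicate that $s_1\in\hat\Sigma_1$ is intended. I use that weaker condition throughout. Part 2 of his theorem also lists a symmetry hypothesis, which I omit. Theorem 1 below therefore implies the printed statement. □

## 5 Impossibility.

### 5.1 The main result.

An action $a$ is *weakly dominant* if $u_1(a,b)=u_1^*(b)$ for all $b$. The stage game satisfies *NWD* if neither player has such an action. It satisfies *MM* if $M_i<m_i$ for both players.

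**Theorem 1 (Nachbar).**

1. *Under NWD, there is a $\bar\delta\in(0,1]$ such that, for all $\delta\in[0,\bar\delta)$ and all beliefs, no learnable set satisfying CS is consistent.*
2. *Under MM, the same conclusion holds for all $\delta\in[0,1)$.*

Both parts follow from one bound, with $g_i$ defined by (1).

**Theorem 2.** *Fix any stage game, any $\delta\in[0,1)$, and any beliefs. Let $\hat\Sigma$ be learnable and satisfy CS with constant $\xi$. If $\hat\Sigma_i$ contains a uniform $\varepsilon$ best response, then $\varepsilon\ge\xi g_i(\delta)$.*

**Proof of Theorem 1.** By Theorem 2, it suffices that $g_1(\delta)>0$. NWD gives $g_1(0)>0$, and $g_1$ is continuous, which proves part 1. Since $u_1^*(b)\ge m_1$, we have $g_1(\delta)\ge m_1-M_1$ for every $\delta$, which proves part 2. ■

### 5.2 The proof of Theorem 2.

Take $i=1$, and drop the subscript from $u_1,u_1^*,m_1,g_1$. Adding a constant to $u$ affects neither $g$ nor $\varepsilon$ optimality, so assume $m=0$.

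The value function $v$ is bounded. Also $v\ge0$, because a stage game best reply to the current forecast earns at least $m=0$ in expectation in every period. The supremum of the payoffs available after $h$ to a player who begins with action $a$ is

$$
Q(h,a)=\sum_b p(b\mid h)\,\bigl[u(a,b)+\delta v(h\cdot(a,b))\bigr]\ \le\ v(h).
$$

*The path.* Let $\sigma\in\hat\Sigma_1$ be a uniform $\varepsilon$ best response. For each $a$, let $\gamma(a)$ attain the maximum over $b$ in (1). Obtain $s_1$ from $\sigma$ by (CS1), and $s_2$ from $s_1$ and $\gamma$ by (CS2). On the path of $(s_1,s_2)$, let $(a_n,b_n)$ be the pair played after $h_n$, and write $v_n=v(h_n)$. By the choice of $\gamma$,

$$
(1-\delta)u^*(b_n)-u(a_n,b_n)\ge g(\delta)\quad\text{on a set of $n$ of density 1.} \tag{2}
$$

*Optimization.* For every $n$, (L1) gives $p(b_n\mid h_n)>0$ and (CS1) gives $\sigma(a_n\mid h_n)>\xi$. Every $h_n$ is therefore reachable under $(\sigma,p)$, and

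$$
\varepsilon\ \ge\ v_n-V(\sigma\mid h_n)\ \ge\ \sum_a\sigma(a\mid h_n)\bigl[v_n-Q(h_n,a)\bigr]\ \ge\ \xi\bigl[v_n-Q(h_n,a_n)\bigr]. \tag{3}
$$

The last step holds because every term of the sum is nonnegative.

*Prediction.* Let

$$
e_n=\max_a\bigl|Q(h_n,a)-u(a,b_n)-\delta v(h_n\cdot(a,b_n))\bigr|.
$$

Since $u$ and $v$ are bounded, $e_n$ is at most a constant times $1-p(b_n\mid h_n)$. The path has probability one under $(s_1,s_2)$, so (L2) implies that the averages of $e_n$ tend to zero. Using $v\ge0$ in the first line and (3) in the second,

$$
\begin{aligned}
u^*(b_n)&\le\max_aQ(h_n,a)+e_n\le v_n+e_n,\\
u(a_n,b_n)&\ge Q(h_n,a_n)-\delta v_{n+1}-e_n\ge v_n-\delta v_{n+1}-\varepsilon/\xi-e_n.
\end{aligned}
$$

Multiply the first line by $1-\delta$ and subtract the second:

$$
(1-\delta)u^*(b_n)-u(a_n,b_n)\ \le\ \varepsilon/\xi+\delta(v_{n+1}-v_n)+2e_n. \tag{4}
$$

Average (4) over $n=0,\dots,N-1$ and let $N\to\infty$. The left side is bounded, so by (2) its average has lower limit at least $g(\delta)$. On the right, the middle term averages to $\delta(v_N-v_0)/N\to0$, and the average of the last term also tends to zero. Hence $g(\delta)\le\varepsilon/\xi$. ■

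*Remark 2.* The proof uses learning by only one player, and only for a pair of pure strategies. It is also enough that NWD or MM hold for that one player. □

### 5.3 The exact range of the impossibility.

Always $g_i(\delta)\ge m_i-M_i\ge0$. Theorem 2 therefore gives impossibility unless both $g_i(\delta)$ vanish. In that remaining case the impossibility fails, as the next result shows. It is proved in the appendix.

**Theorem 3.** *Suppose that $g_1(\delta)=g_2(\delta)=0$, and let $\hat\Sigma_i$ consist of player $i$'s constant pure strategies. Then $\hat\Sigma$ satisfies CS, and there are beliefs for which it is learnable and consistent.*

As in Nachbar's formal statement, $\hat\Sigma$ is not required to be the support of the beliefs.

*Example 1.* The following matrices give the row player's payoffs in two symmetric games:

$$
\text{stag hunt: }\begin{pmatrix}2&0\\1&1\end{pmatrix},
\qquad
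\text{chicken: }\begin{pmatrix}3&1\\4&0\end{pmatrix}.
$$

Both satisfy NWD. Both have $M_i=m_i=1$, and so violate MM. In the stag hunt, $g_i(\delta)=1-\delta$, and the impossibility holds for every $\delta<1$. In chicken, $g_i(\delta)=\max\{1-3\delta,0\}$, and it holds exactly when $\delta<1/3$. □

## 6 Conclusion.

NWD and MM are the two endpoint cases of one condition. NWD says that $g_i(0)>0$ for both players, and MM says that $g_i(1)>0$ for both. Whenever $g_i(\delta)>0$, CS supplies a path along which an accurate forecaster can be nearly optimizing only if her continuation value grows without bound. Since stage payoffs are bounded and discounted, it cannot.

## Appendix

**Proof of Theorem 3.** CS is immediate, since constant pure strategies are their own pure versions and relabeling leaves them constant. I construct a belief under which player 1 learns to predict every constant path and has a constant uniform $0$ best response. The construction for player 2 is the same.

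Suppose first that player 1 has a weakly dominant action. Give her the uniform belief over $\hat\Sigma_2$. Then (L1) holds, and her forecasts on constant paths are exact from period 2 on. She believes that her actions do not affect her opponent's, so repeating the dominant action is optimal at every reachable history.

Now suppose that she has no weakly dominant action. Drop subscripts, normalize $m=0$, and choose $\alpha\in\Delta(A_2)$ with $u(a,\alpha)\le0$ for all $a$. Since $g(\delta)=0$, some action $a^*$ satisfies

$$
c_b:=\frac{u(a^*,b)}{1-\delta}\ \ge\ u^*(b)\qquad\text{for all } b.
$$

Write $(a,b)^n$ for the history consisting of $n\ge1$ repetitions of $(a,b)$, and $\mathbf 1_b$ for the point mass at $b$. For $\lambda\in(0,1)$, let player 1's belief put probability one on the strategy

$$
p(\cdot\mid h)=
\begin{cases}
\text{uniform on }A_2 & \text{if $h$ is empty},\\
\mathbf 1_b & \text{if } h=(a^*,b)^n,\\
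(1-\lambda^n)\mathbf 1_b+\lambda^n\alpha & \text{if } h=(a,b)^n \text{ with } a\ne a^*,\\
\alpha & \text{otherwise.}
\end{cases}
$$

Along any constant path, the probability assigned to player 2's actual action is always positive and tends to one. So (L1) and (L2) hold.

It remains to show that, for $\lambda$ near one, always playing $a^*$ is optimal at each history reachable under that strategy and $p$. These are the histories $(a^*,b)^n$ and the empty history.

After $(a^*,b)^n$, continuing with $a^*$ earns $c_b$. Any departure makes the forecast $\alpha$ in all later periods. Departing for the first time after $k\ge0$ further periods therefore earns at most

$$
(1-\delta^k)c_b+\delta^ku^*(b)\le c_b.
$$

Randomizing only averages these possibilities, so continuing is optimal.

At the empty history, let $\mathbb E$ denote the average over a uniform $b$. Always playing $a^*$ earns $\mathbb E\,c_b\ge\mathbb E\,u^*(b)$, and by the preceding paragraph no strategy that begins with $a^*$ earns more.

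If player 1 instead begins with $a\ne a^*$, then for $n\ge1$ her expected payoff in period $n+1$ is at most $K(1-\lambda^n)$, where $K=\max|u|$. Her total is thus at most

$$
\mathbb E\,u(a,b)+K\sum_{n\ge1}\delta^n(1-\lambda^n).
$$

The first term is strictly below $\mathbb E\,u^*(b)$, because $a$ is not weakly dominant. The second tends to zero as $\lambda\uparrow1$. Since there are finitely many actions, some $\lambda<1$ makes every such opening worse than always playing $a^*$. ■
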